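# Plant location instances with no odd hole: structure and quadratic-time recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

De Simone and Mannino associate a directed graph $D$ with each instance of the simple plant location problem. They prove that its M-graph is perfect if and only if it contains neither an odd hole nor the anti-hole with seven vertices. We sharpen this theorem in two ways. First, an M-graph with no odd hole and no clique cutset is perfect or is that anti-hole itself. Secondly, given $D$ with $n$ nodes, both perfection and the absence of odd holes can be decided in time $O(n^2)$. This is linear in the size of the profit matrix, and is optimal for matrix input. Every instance whose M-graph has no odd hole reduces to a linear program with $O(n)$ nonzero coefficients.

## 1. Introduction

We use standard graph terminology. A *hole* is a chordless cycle of length at least four, and an *anti-hole* is the complement of a hole. An undirected graph *contains* another if it has it as an induced subgraph. We write $\overline{C_7}$ for the anti-hole with seven vertices.

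The simple plant location problem $(SPLP)$ asks which plants to open, and which open plant should serve each client, so as to maximize the profit. After a normalization, De Simone and Mannino [11] encode an instance by a directed graph $D=(N,A)$. It has an arc $(i,j)$ when serving $j$ from $i$ earns more than opening a plant at $j$, and the difference is the weight of the arc. The *M-graph* $M(D)$ has vertex set $A$. Two arcs are adjacent if they have the same head, or if the head of one is the tail of the other. Solving the instance amounts to finding a stable set of maximum weight in $M(D)$. The main result of [11] is the following.

**Theorem A** ([11, Theorem 2]). *An M-graph is perfect if and only if it contains no odd hole and no $\overline{C_7}$.*

The Strong Perfect Graph Theorem [6] has since characterized all perfect graphs. Perfection and the absence of odd holes can be tested in polynomial time [5, 8]. The fastest general algorithms known to us [4] take time $O(|A|^7)$ on $M(D)$, and $|A|$ can be as large as $n(n-1)$, where $n=|N|$.

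Baïou and Barahona [1] and Chen, Chen and Zang [3] settled a closely related question. The standard relaxation of the $(SPLP)$ is integral, and totally dual integral, exactly when $D$ has no cycle in which an odd number of nodes are tails of arcs of the cycle. This condition is stronger than perfection. It fails for a directed triangle. It also fails for two directed paths of length three from $s$ to $w$ together with the arc $(w,s)$. Both M-graphs are perfect.

In Section 3 we show that $\overline{C_7}$ is only a local obstruction: in an M-graph with no odd hole, it is always split off by clique cutsets (Theorem 1). This gives the stable set polytope and the chromatic number of all these graphs. In Section 5 we replace the hole condition of Theorem A by $O(n)$ connectivity and parity checks, each taking time $O(n)$ (Theorem 2). Our algorithm needs $D$ as input; recognizing M-graphs without $D$ is NP-complete [2]. The optimization itself is still done by linear programming.

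Several tools come from earlier work. Signings, and the idea of checking parity on a generating set of cycles, come from [10, 15]. Linking a vertex onto a triangle is from [6], and our Tests 2–4 are variants of the jewel test of [5]. Yannakakis [16] used connectivity to recognize bipartite graphs whose cycle lengths are all divisible by four. For $\overline{C_7}$ in general $K_4$-free graphs with no odd hole, see [7].

## 2. M-graphs and their holes

Throughout, $D$ has no loops or multiple arcs, opposite arcs are allowed, and $G=M(D)$. Paths of $D$ ignore orientation unless they are called directed. We write $t(a)$ and $h(a)$ for the tail and the head of an arc $a$.

Let $K_v$ and $S_v$ be the sets of arcs entering and leaving the node $v$. In $G$, the set $K_v$ is a clique, $S_v$ is stable, and all edges between them are present. The neighbours of $(u,v)$ are the other arcs of $K_u\cup K_v\cup S_v$. The heads of a connected set of $G$ form a connected set of $D$. By scanning each $K_v$ and $S_v$ once, we can search any induced subgraph of $G$ in time $O(n+|A|)$.

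Every maximal clique of $G$ is a set $K_v$, a set $K_v\cup\{a\}$ with $a\in S_v$, or the arc set of a directed triangle [11].

A *pyramid* consists of a triangle (the *base*), a vertex (the *apex*), and three chordless paths from the apex to the three vertices of the base. The paths meet only in the apex, at most one has length one, and there are no other edges. A hole $H$ and a vertex $e$ with at least three neighbours on $H$ form an *odd wheel* if an odd number of edges of $H$ have both ends adjacent to $e$. We use the following known facts.

**(a)** Let $e$ lie outside a chordless path $P$ of positive length and be adjacent to both its ends. Suppose the neighbours of $e$ on $P$ are pairwise nonadjacent. Then $P$ has even length, or the graph has an odd hole. (Cut $P$ at the neighbours of $e$.)

**(b)** Every pyramid and every odd wheel contains an odd hole.

**(c)** Let $p_1p_2p_3$ be a triangle, and let $X_i\ni p_i$ be disjoint connected sets with no other edges between them. If a further vertex has a neighbour in each $X_i$ and is adjacent to at most one $p_i$, then the graph contains a pyramid.

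**(d)** ([15], see [10].) If a graph contains no pyramid and no odd wheel, its edges can be given weights in $\{0,1\}$ so that every triangle has odd weight and every hole has even weight.

Call a node $v$ *live* if $K_v\neq\emptyset$. Two arcs with the same head, whose tails are not live, are adjacent twins in $G$. Deleting the lighter one changes neither the optimum, nor perfection, nor the existence of an odd hole. We call $D$ *reduced* if it has no such pair.

**Lemma 1.** *If $D$ is reduced and $G$ has no odd hole, then $|A|\le 56n$.*

**Proof.** For each live node $u$, fix an arc $(u',u)$. All but at most $2n$ arcs $(u,v)$ have $u$ live and $v\ne u'$. Colour the nodes at random with $1,2,3$, and keep such an arc if $u,v,u'$ get colours $1,2,3$ respectively.

If $|A|>56n$, some colouring keeps more than $2n$ arcs. These form a bipartite graph, which has a subgraph of minimum degree at least three, and hence a cycle with a chord. The three resulting cycles have lengths satisfying $l_1+l_2=l+2$, so one of them has length $2k$ with $k$ odd. Its arcs, together with the arcs $(u',u)$ for its $k$ nodes of colour $1$, form a hole of length $3k$. ∎

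When an arc $e=(c,m)$ is given, we denote the directed triangles through it by $\{e,a_i,p_i\}$, where $a_i=(m,u_i)$ and $p_i=(u_i,c)$.

**Lemma 2.** *Suppose $G$ has no odd hole, and let $e=(c,m)$.*

(i) *If $e$ lies in two directed triangles, then $K_m=\{e\}$.*

(ii) *Each component of $G-K_c-S_c$ contains at most two of the arcs $a_i$.*

**Proof.** If $g\in K_m-\{e\}$, then $g,a_1,p_1,p_2,a_2$ is a hole. This proves (i).

Suppose a component $F$ contains $a_1,a_2,a_3$, and put $L_i=K_{u_i}\cap F$. By (i), the neighbours of $e$ in $F$ lie in $S_m$. So by (a), every chordless path $P$ of $F$ from $a_i$ to $a_j$ is even. A chordless path from $L_i$ to $L_j$ with no other vertex in these sets forms a hole with $p_i,p_j$, so it is odd. Call $P$ *heavy at $i$* if it has two vertices in $L_i$. By parity, $P$ is heavy at exactly one end.

We claim that $P$ misses the third clique $L_l$. It cannot meet $L_l$ in exactly one vertex, since the sum of two odd lengths is even. Suppose it meets $L_l$ in two vertices. They are consecutive, so $P$ contains no arc of $S_{u_l}$, and neither vertex is $a_l$. Extending the two halves of $P$ by $a_l$ gives two chordless paths that are heavy at $l$. Then $P$ is heavy at neither end, which is impossible.

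Take a minimal connected set of $F$ containing $a_1,a_2,a_3$, and in it chordless paths $P_{12},P_{13},P_{23}$ joining them in pairs. There are three heavy ends in all, so we may assume that $P_{12}$ is heavy at $1$ and $P_{13}$ is not. Then $P_{13}\cup P_{23}$ misses the second vertex of $P_{12}$, contradicting minimality. ∎

If (i) holds for every arc, then *$D$ has at most $|A|$ directed triangles*. Indeed, each has an arc lying in no other: take the arc entering a node of indegree at least two, or any arc if there is no such node.

## 3. The anti-hole with seven vertices

In this section we determine how $\overline{C_7}$ can occur in an M-graph with no odd hole. We write $uv$ for the arc $(u,v)$. Let $D_0$ be the directed graph with nodes $p,q,r,s$ and arcs
$$rp,\quad ps,\quad qp,\quad sq,\quad rq,\quad qr,\quad sr.$$
Exchanging $q$ and $r$ is an automorphism of $D_0$.

**Lemma 3.** *Seven arcs induce $\overline{C_7}$ if and only if they form a copy of $D_0$.*

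**Proof.** Represent $\overline{C_7}$ on $\mathbb Z_7$, with $i$ adjacent to $i\pm1$ and $i\pm2$. The arcs of $D_0$, in the order listed, realize it.

Conversely, group seven such arcs into classes by their heads. If two adjacent arcs lie in different classes, one of them leaves the head of the other, and so is adjacent to that whole class.

No class is $\{0,1,2\}$. Otherwise, since no vertex is adjacent to all three, $1$ would leave the heads of both $3$ and $6$, which are nonadjacent. So all classes have at most two elements.

Suppose no class has the form $\{i,i+2\}$. No arc $i$ leaves the heads of both $i-2$ and $i+2$. Hence, up to reflection, $t(i)=h(i-2)$ for all $i$. Then $h(i)\ne h(i+1)$, as otherwise $i$ and $i+3$ would be adjacent. The edge $\{i,i+1\}$ now forces $h(i-1)=h(i)$ or $h(i-2)=h(i+1)$, and both are impossible.

So let $\{0,2\}$ be a class, with head $p$. Only $1$ is adjacent to both its elements. Hence $2$ leaves a common head $q$ of $3,4$, and $0$ leaves a common head $r$ of $5,6$. The edges $35$ and $46$ force $t(5)=q$ and $t(4)=r$. The edge $01$ forces $t(1)=p$. The edges $13$ and $16$ then force $t(3)=t(6)=h(1)$. This is $D_0$. ∎

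**Theorem 1.** *Let $G$ be an M-graph with no odd hole, and let $W$ induce $\overline{C_7}$ in $G$. Then the neighbours in $W$ of each component of $G-W$ form a clique. Consequently, a connected M-graph with no odd hole and no clique cutset is perfect or is $\overline{C_7}$.*

**Proof.** By Lemma 3, $W$ is a copy of $D_0$. No further arc enters $s$, by Lemma 2(i). No further arc $g$ enters $q$, since $g,qp,ps,sr,qr$ would be a hole. By symmetry, none enters $r$.

Therefore, if a vertex outside $W$ has neighbours in $W$, they form one of the sets
$$K_q=\{sq,rq\},\qquad K_r=\{sr,qr\},\qquad \{rp,qp\},\quad \{ps\},\quad \{rp,qp,ps\}.$$
Regard the last three sets, which lie in one clique, as being of the same kind. If the first assertion fails, take a shortest path $Q$ in $G-W$ between vertices of different kinds. Its interior has no neighbours in $W$. Up to symmetry, one end has neighbourhood $K_q$. We can close $Q$ into a hole with either entry in the appropriate row:

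| neighbourhood of the other end | edge | path |
|---|---|---|
| $K_r$ | $sq,\ qr$ | $sq,\ ps,\ sr$ |
| $\{rp,qp\}$ or $\{rp,qp,ps\}$ | $sq,\ qp$ | $rq,\ sr,\ rp$ |
| $\{ps\}$ | $sq,\ ps$ | $rq,\ sr,\ ps$ |

One of the two holes is odd, a contradiction. The last assertion follows from the first and Theorem A. ∎

**Corollary 1.** *Let $G$ be an M-graph with no odd hole. Its stable set polytope is described by the nonnegativity and clique inequalities, together with $\sum_{a\in W}z_a\le2$ for each copy $W$ of $\overline{C_7}$. Moreover $\chi(G)=\omega(G)$, unless $\omega(G)=3$ and $G$ contains $\overline{C_7}$, in which case $\chi(G)=4$.*

**Proof.** The polyhedral description holds for perfect graphs [9] and for $\overline{C_7}$ [14]. If two graphs are glued along a clique, the union of their descriptions describes the result [9], and its chromatic number is the larger of the two. Now apply Theorem 1. ∎

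## 4. Frames

We next develop a linear-time test that detects the pyramids based at a given node, and certain odd wheels. We begin with a lemma on arbitrary graphs.

**Lemma 4.** *Let $p_0p_1p_2$ be a triangle, let $F$ be a connected induced subgraph disjoint from it, and let $O_i$ be the set of neighbours of $p_i$ in $F$. Assume that:*

- *the sets $O_i$ are pairwise disjoint, $O_0$ is stable, and $O_1,O_2$ are both stable or both cliques;*
- *$F$ has disjoint chordless paths $R_1,R_2$ with no edge between them, where $R_i$ joins $O_0$ to $O_i$ and has no other vertex in $O_0\cup O_1\cup O_2$.*

*Then the graph has an odd hole.*

**Proof.** Assume it has none. Consider a chordless path of $F$ from $O_1$ to $O_2$ with no other vertex in these two sets. It misses $O_0$, since otherwise, with $p_1$ and $p_2$, it forms an odd wheel centred at $p_0$. If all three sets are stable, it follows by symmetry that no chordless path of $F$ meets all three.

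Let $Q$ be a shortest path of $F-R_1-R_2$ whose first vertex has a neighbour in $R_1$ and whose last vertex has a neighbour in $R_2$. Let $A_i$ and $B_i$ be the subpaths of $R_i$ that start at its ends in $O_0$ and in $O_i$ respectively, and stop at the first neighbour of $Q$. The paths
$$A_1QA_2,\qquad B_1QB_2,\qquad A_1QB_2,\qquad B_1QA_2$$
are chordless.

In the stable case, the last two paths show that $Q$ misses $O_1$ and $O_2$. In the clique case, only the first vertex of $Q$ can lie in $O_1$, and only the last in $O_2$; if $Q$ meets $O_i$, redefine $B_i$ to be empty. In either case $B_1QB_2$ misses $O_0$.

Hence the four paths become holes when we add $\{p_0\}$, $\{p_1,p_2\}$, $\{p_0,p_2\}$ and $\{p_1,p_0\}$ respectively. Counting vertices, their total length is $2(|A_1|+|A_2|+|B_1|+|B_2|)+4|Q|+7$, which is odd. ∎

A directed triangle $K$ is *closed* if its three nodes $x,y,z$ have indegree one. To *open* it, move the tails of its three arcs to a new node, and add another new node $o$ with the arcs $(x,o),(y,o),(z,o)$. In $G$, this deletes the three edges of $K$ and adds a triangle $K_o$, joined to $K$ by a perfect matching.

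**Lemma 5.** *Let $K$ be a closed triangle with $G-K$ connected. If the M-graph obtained by opening $K$ has an odd hole, then so has $G$.*

**Proof.** Let $H$ be that hole. If $H$ uses new vertices, it uses exactly two, as the interior of a path between two vertices of $K$. If $|H\cap K|\le1$, then $H$ is a hole of $G$.

Suppose $|H\cap K|=2$. The edge of $G$ joining these two vertices either replaces the path through the new vertices, or splits $H$ into two cycles. No triangle arises, because two vertices of $K$ have no common neighbour outside $K$. Either way $G$ has an odd hole.

If $K\subseteq H$, two of the three segments of $H$ between vertices of $K$ avoid the new vertices. Apply the stable case of Lemma 4 to their interiors, with $F=G-K$. ∎

A *frame* is a pair $(D,c)$, where $c$ is a live node and one of the following holds:

- no arc leaves $c$;
- exactly one arc $e=(c,m)$ leaves $c$, it lies on no directed cycle of length two or three, and $M(D)-K_c-K_m$ is connected.

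A *fork* in a frame consists of three internally disjoint paths of $D$ from a node $f$ to $c$, such that all their nodes are live and at most one of their arcs enters $f$. A *source* of the fork is one of its nodes entered by none of its arcs.

**Lemma 6.** *If a frame with no closed triangle has a fork, then its M-graph has an odd hole.*

**Proof.** Choose a fork $\Theta$ with as few nodes as possible and, subject to that, as few sources as possible. Let $P_1,P_2,P_3$ be its paths and $p_1,p_2,p_3$ their arcs at $c$. If $e$ exists, then $m$ is not a source: otherwise we could replace the part of a path between $m$ and $c$ by $e$, and lose a node.

Call an arc $(w,s)$ *bad* if $s$ is a source interior to one path and $w$ is interior to another.

*Claim.* If $(w,s)$ is bad, with $w\in P_1$ and $s\in P_2$, then $P_1$ starts with $(f,w)$, $P_2$ starts with $(s,f)$, and the second arc of $P_1$ leaves $w$.

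To see this, add $(w,s)$ and delete the part of $P_1$ between $f$ and $w$. The result is a fork from $s$, in which $s$ is not a source. By the choice of $\Theta$, the deleted part is a single arc whose head becomes a source. So either this arc is $(w,f)$, or it is $(f,w)$ and the second arc of $P_1$ leaves $w$.

In both cases an arc of $\Theta$ leaves $w$. Hence adding $(w,s)$ and deleting the part of $P_2$ between $f$ and $s$ gives a fork from $w$. So this part is a single arc too, necessarily $(s,f)$. Since only one arc of $\Theta$ enters $f$, the claim follows.

Suppose there is a bad arc $(w,s)$. Then $\Theta+(w,s)$ consists of the directed triangle $f,w,s$ and three paths to $c$, each starting with an arc that leaves the triangle. Deleting any one arc of the triangle gives an equally good fork. As the triangle is not closed, we may choose the fork so that a second arc $(w',s)$ enters $s$. By the claim, every bad arc enters $s$.

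For each interior source, choose an entering arc, not bad if possible. Let $g$ be the arc of $\Theta$ entering $f$ if there is one, and any arc entering $f$ otherwise. Let $X_i$ consist of the arcs of $P_i$ other than $g$, together with the arcs chosen for the interior sources of $P_i$. Unless $P_i$ is the single arc $g=e$, the set $X_i$ is connected in $G$, contains $p_i$, and contains a neighbour of $g$. If no arc chosen for $X_i$ or $X_j$ is bad, the only edge between these two sets is $p_ip_j$.

*Case 1: a bad arc was chosen.* Then both $(w,s)$ and $(w',s)$ are bad. By the claim, $P_3$ starts with $(f,w')$ and its second arc leaves $w'$. Let $R$ be a chordless path in $X_1\cup X_3$ from $(f,w)$ to $(f,w')$. The neighbours of $g=(s,f)$ on $R$ lie in $S_f$, so by (a) we may assume that $R$ is even. Then $R$, $(w,s)$ and $(w',s)$ form an odd hole.

*Case 2: no bad arc was chosen, and $g\neq e$ or $e$ does not exist.* The arc $g$ is adjacent to an arc $p_i$ entering $c$ only if $p_i=(f,c)$. If $e\in\Theta$, then $g$ is adjacent to $e$ only if $g=(m,f)$. These cannot both happen, since $e$ lies in no directed triangle. Apply (c) and (b).

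*Case 3: no bad arc was chosen, and $g=e$.* Then $f=m$, and we may assume that $P_3$ is the arc $e$. Apply the clique case of Lemma 4 with $p_0=e$ and $F=G-K_c-K_m$. Here $O_0=S_m$ and $O_i=K_{t(p_i)}$, and these sets are disjoint because $e$ lies in no directed triangle. For $R_i$, take a shortest path from $O_0$ to $O_i$ in $X_i-p_i$. ∎

The *frame test* on $(D,c)$ has three steps.

1. Delete the vertices of $M(D)$ that are not connected to $K_c$, or are separated from it by a closed triangle.
2. Open all remaining closed triangles.
3. Report success if the resulting frame has a fork.

In a frame with the arc $e=(c,m)$, an *arm* is a chordless path of $M(D)$ from $S_m$ to $K_c$ with no other vertex in $K_c\cup K_m\cup S_m$. Two arms are *separate* if they are disjoint and the only edge between them joins their ends in $K_c$.

**Lemma 7.** *The frame test takes linear time, and if it succeeds then $M(D)$ has an odd hole. It succeeds whenever $M(D)$ contains two separate arms, or a pyramid whose base lies in $K_c\cup S_c$.*

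**Proof.** A chordless path between two vertices that survive Step 1 cannot enter a part cut off by a clique. So after Step 1 we still have a frame, and no closed triangle disconnects the M-graph. Opening a triangle preserves both properties. By Lemmas 6 and 5, success implies an odd hole.

*Running time.* Step 1 is a block decomposition of the graph on the live nodes, with the closed triangles contracted. For Step 3, form a graph $B$ with two vertices $v^-,v^+$ for each live node $v$. Its edges are $v^-v^+$ for each such node, and $u^+v^-$ for each arc $(u,v)$ with $u$ live. A fork gives three internally disjoint paths from $f^+$ to $c^-$.

Conversely, take three such paths, from any vertex $f^+$, using as few arcs of $D$ as possible. Suppose both $v^-$ and $v^+$ are used but the edge between them is not. If they lie on one path, shortcut it. Otherwise add the edge and delete the part between $f^+$ and $v^-$, obtaining three paths from $v^+$. Either step saves an arc. So no such $v$ exists, and the paths give a fork. The vertices joined to $c^-$ by three internally disjoint paths can be read off the triconnected components of $B$ in linear time [12, 13].

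*Success.* Every vertex of the given pyramid or arms lies on a hole meeting $K_c$, and so survives Step 1. Step 2 only subdivides some of their edges.

For two separate arms, the heads of their vertices outside $K_c$ form disjoint connected sets of live nodes. These give two paths from $m$ to $c$ that start with arcs leaving $m$. Together with $e$ they form a fork.

For a pyramid with apex $g$, put $f=h(g)$. The three neighbours of $g$ are pairwise nonadjacent. So two of them leave $f$, the third leaves $f$ or enters $t(g)$, and none enters $f$. For each path of the pyramid, take the heads of its vertices outside $K_c\cup\{g\}$. These three sets are disjoint and connected, and they avoid $f$ and $c$. Each is joined to $c$ by its base vertex, and to $f$ by $g$ or by a neighbour of $g$. (A set is empty only when its base vertex is $(f,c)$.) They give a fork. ∎

## 5. When an M-graph has no odd hole

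In this section we assume that $D$ is reduced and satisfies the conclusions of Lemmas 1 and 2. These conclusions can be checked in time $O(n^2)$, and they imply that $D$ has $O(n)$ arcs and $O(n)$ directed triangles.

Let $e=(c,m)$ be an arc. Choose a set $I$ of at most two directed triangles through $e$. If there are two, require their arcs $a_i$ to lie in one component of $G-K_c-S_c$. The corresponding *pruning* $D'$ is obtained by deleting:

- all arcs of $S_c-\{e\}$, and the arc $(m,c)$ if it is present;
- the arc $a_i$ of each triangle in $I$, and the arc $p_i$ of every other directed triangle through $e$.

By Lemma 2(ii), there are $O(n)$ prunings in all. The *parts* of $D'$ are the components of $M(D')-K_c-K_m$. Each part, together with the arcs of $D'$ entering $c$ or $m$, forms a frame at $c$.

We now give five tests. Each can succeed only if $G$ has an odd hole.

**Test 1.** Run the frame test on the following frames:

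- $(D-S_c,c)$, for each live node $c$;
- the frames given by the parts of each pruning;
- for each directed triangle $K$, the frames $(\cdot\,,o)$ obtained by deleting all other arcs entering its nodes, keeping $K$ and one component of the rest of the M-graph, and opening $K$.

By Lemmas 7 and 5, success gives an odd hole.

**Test 2.** For each arc $e$ and each admissible pair $I=\{1,2\}$, look for a path from $a_1$ to $a_2$ with no interior vertex adjacent to $p_1$ or $p_2$.

By (a), applied to $e$, we may assume that a shortest such path is even. It then forms an odd hole with $p_1,p_2$.

**Test 3.** For each directed triangle $K$, delete $K$ and all its neighbours from $G$. Look for a remaining component that has neighbours in both $K_x-K$ and $K_y-K$, for some $(x,y)\in K$.

Two such neighbours are nonadjacent, since $(y,x)$ has no neighbour in the component. A chordless path between them through the component forms one hole with $(x,y)$, and another with the other two arcs of $K$. One of these holes is odd.

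**Test 4.** For each arc $e=(c,m)$ and each directed triangle $\{e,a,p\}$, with $a=(m,u)$ and $p=(u,c)$, look for an arc $g\in K_m-\{e\}$ and a path from $S_m$ to $S_c$ that avoids
$$K_c\cup K_m\cup K_u\cup S_u\cup(K_{t(g)}-S_m).$$

A shortest such path forms one hole with $e,p$ and another with $g,a,p$. One of these is odd.

**Test 5.** In a pruning for $e=(c,m)$, say that a part *serves* $g\in K_m-\{e\}$ if it contains a path from $S_m$ to a neighbour of $K_c$ that avoids $K_{t(g)}-S_m$. Look for an arc $g$ that is served by two parts, or by one part when $(m,c)\in A$.

A shortest such path extends to an arm. The arm forms a hole with $e$, so we may assume it has even length. Two such arms form an odd hole with $g$. One arm forms an odd hole with $g$ and $(m,c)$.

*All five tests take total time $O(n^2)$.* It is enough to spend time $O(n)$ on each node, directed triangle and pruning. In Test 1, the frames coming from one triangle or one pruning have total size $O(n)$, because the arcs of $K_c\cup K_m$ whose tails are not live can be ignored. In Tests 4 and 5, all arcs $g$ are handled together. Contract each remaining clique $K_v-S_m$ to a single vertex. The resulting graph has $O(n)$ edges, and a block decomposition tells us which contracted vertices separate the two given sets.

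**Lemma 8.** *If none of the tests succeeds, then $G$ contains no pyramid and no odd wheel.*

**Proof.** *Pyramids.* No vertex of a pyramid outside its base has two neighbours in the base. So if the base lies in some $K_c$, the pyramid lies in the frame $(D-S_c,c)$. If the base is a directed triangle, the pyramid, with its base opened, lies in a frame of the third kind.

Otherwise the base is $\{p,p',e\}$, with $p,p'\in K_c$ and $e=(c,m)$. Then $p,p'\neq(m,c)$, since the next vertex on that path would be adjacent to $e$. Let $I$ consist of the directed triangles through $e$ that contain $p$ or $p'$. This choice is admissible, because the pyramid minus its base is connected, and its pruning contains the pyramid. The apex $g$ is not in $K_m$, for otherwise its two neighbours other than $e$ would both lie in the clique $K_{t(g)}$. Hence the vertices of the pyramid outside $K_c\cup K_m$ lie in one part.

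In all three cases Test 1 succeeds, by Lemma 7.

*Odd wheels.* Let $(H,e)$ be an odd wheel with $e=(c,m)$. Put
$$T=H\cap K_c,\qquad Y=H\cap(K_m\cup S_m).$$
The edges of $H$ with both ends adjacent to $e$ are of three sorts: $\tau\le1$ edges inside $T$, $\eta$ edges inside $Y$, and $\kappa\le|T|$ edges of the form $a_ip_i$. The sum $\tau+\eta+\kappa$ is odd.

If $H\cap K_m=\emptyset$, then $\eta=0$. Otherwise $Y$ consists of an arc $g\in K_m$ and one or both of its neighbours on $H$. In that case $\eta\in\{1,2\}$, and $\kappa\le1$ by Lemma 2(i). This leaves seven possibilities for $(\eta,\tau,\kappa)$.

When $\tau=1$ and $\kappa=0$, the hole has no arc of $S_c$. Taking for $I$ the triangles with $p_i\in H$ then gives a pruning that contains all of $H$, except possibly $(m,c)$.

- **$(0,1,0)$.** Here $(m,c)\notin H$, since its two neighbours on $H$ would lie in $K_c\cup S_c$. If $|Y|=1$, the wheel is a pyramid. Otherwise, follow $H$ from the two vertices of $T$ to the nearest vertices of $Y$. This gives two separate arms. They lie in one frame because $H-T$ is connected, so Test 1 succeeds.

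- **$(0,0,1)$.** Let $K=\{e,a_i,p_i\}$ with $a_i,p_i\in H$. No other arc of $H$ enters a node of $K$, and $H-K$ is connected. Opening $K$ produces a pyramid with base $K_o$. Its apex is the neighbour of $e$ in $H-K$ if that neighbour is unique, and is $e$ otherwise. So Test 1 succeeds.

- **$(0,1,2)$.** The hole passes through $a_1,p_1,p_2,a_2$, and Test 2 succeeds.

- **$(1,0,0)$.** The wheel is a pyramid with base $Y\cup\{e\}$.

- **$(1,1,1)$.** The neighbours of $e$ on $H$ are four consecutive vertices $g,a_i,p_i,p'$. The rest of $H$ is a nonempty path with no neighbour in $\{e,a_i,p_i\}$. So Test 3 succeeds.

- **$(2,0,1)$.** The hole passes through an arc of $S_m$, then $g,a_i,p_i$, and then an arc of $S_c$. The path $H-\{g,a_i,p_i\}$ makes Test 4 succeed.

- **$(2,1,0)$.** If $(m,c)\in H$, the part containing $H-T-g$ serves $g$, and Test 5 succeeds. Otherwise $H-g$ consists of two separate arms. If they lie in one frame, Test 1 succeeds. If not, two parts serve $g$, and Test 5 succeeds. ∎

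It remains to check the parity of a few holes. Choose one arc entering each live node, and let $G_0$ be the subgraph of $G$ induced by these arcs. Each component of $G_0$ has at most one cycle. Call these cycles *fundamental*.

Now add the other arcs one at a time. When $e=(c,m)$ is added, its neighbours in the current graph form two sets. Those in $K_c$ form a clique. Those in $K_m\cup S_m$ form a connected set, since it contains an arc of $G_0$ entering $m$. Suppose the two sets are disjoint and nonadjacent, but are joined by a path in the current graph. Then a shortest such path forms a hole with $e$, which we also call *fundamental*.

Every cycle through $e$ is a sum, modulo two, of triangles, possibly this hole, and cycles avoiding $e$. Hence the triangles and the fundamental cycles generate the cycle space of $G$. There are $O(n)$ fundamental cycles, and they are found in time $O(n^2)$.

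We can now state the main result.

**Theorem 2.** *Let $D$ be a reduced directed graph. Then $M(D)$ has no odd hole if and only if*

1. *the conclusions of Lemmas 1 and 2 hold,*
2. *none of Tests 1–5 succeeds, and*
3. *every fundamental cycle of length at least four is even.*

*It is perfect if and only if, in addition, $D$ has no copy of $D_0$. Given any directed graph with $n$ nodes, both properties can be decided in time $O(n^2)$. Any deterministic algorithm deciding either property must read $\Omega(n^2)$ entries of the adjacency matrix in the worst case.*

**Proof.** We have shown that the three conditions are necessary. Suppose they hold. By Lemma 8, the weights of (d) exist. Replace each weight $x$ by $1-x$. Now every triangle has even weight, and the weight of every hole has the parity of its length. By condition 3, the weight is even on a generating set of the cycle space, and hence on every hole. So $G$ has no odd hole. The statement on perfection follows from Theorem A and Lemma 3.

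Reducing $D$ and checking the three conditions take time $O(n^2)$. When they hold, the proof of Theorem 1 shows that the nodes $q,r,s$ of a copy of $D_0$ have indegrees $2,2,1$. So a copy is determined by its node $q$. There are therefore at most $n$ copies, and they are found in time $O(n)$.

For the lower bound, take a directed path $x,y,z$, and divide the other nodes into nearly equal sets $U$ and $V$. Add the arcs $(u,x)$ for $u\in U$ and $(z,v)$ for $v\in V$. The M-graph is chordal, and hence perfect. Adding any one of the $|U||V|$ arcs $(v,u)$ creates a hole of length five. ∎

**Corollary 2.** *Let $D$ be the weighted directed graph of an instance of the $(SPLP)$, with $n$ nodes. In time $O(n^2)$ one can either report that $M(D)$ has an odd hole, or write down a linear program with $O(n)$ variables, constraints and nonzero coefficients whose optimal vertices are optimal solutions of the instance.*

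**Proof.** Reduce $D$ and apply Theorem 2. If there is no odd hole, maximize the weight of $z$ subject to $y,z\ge0$ and
$$y_v+\sum_{a\in K_v}z_a=1\quad(v\in N),\qquad\qquad z_a\le y_{t(a)}\quad(a\in A),$$
$$\sum_{a\in K}z_a\le1\quad(K\text{ a directed triangle}),\qquad\qquad \sum_{a\in W}z_a\le2\quad(W\text{ a copy of }D_0).$$
By Corollary 1 and Lemma 3, this polytope is affinely isomorphic to the stable set polytope of $M(D)$. There are at most $56n$ arcs, at most $56n$ directed triangles, and at most $n$ copies of $D_0$. ∎
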